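# How Much Can Proxy Voting Hurt?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ voters, drawn independently from a large population, decides by averaging its members' positions. Under proxy voting, each member is weighted by the share of the population to whom she is nearest. We ask by what factor these weights can increase the expected squared error, in the worst case over all populations with finite variance.

On a line, we prove that they never increase it, for any population and any $n$. In Euclidean space of fixed dimension $d\ge2$ this guarantee fails: the worst-case factor is $\Theta(\log n)$ for $d=2$ and $\Theta(n^{1-2/d})$ for $d\ge3$. These results assume that all sampled voters participate. With strategic abstention, the guarantee fails even on a line.

## 1 Introduction

An organization that chooses a committee by lot must also decide how to count the committee's votes. It can count them equally, or it can let every absent voter add her weight to the committee member she agrees with most. The second option uses more information, but has a risk of its own. Delegation moves each voter to the position of her proxy, and many small moves in one direction can add up to a large error.

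Cohensius, Mannor, Meir, Meirom and Orda [2] compared the two options. For the Median on a line, they showed that proxies are at least as accurate on every sample. For the Mean they found samples on which proxies do worse, and asked which populations benefit on average. They proved positive results for two agents from a symmetric single-peaked population and for the uniform population, and gave simulations for others.

A designer usually fixes the rule before knowing the population. We therefore ask for the *price of proxy voting*: the largest ratio, over all populations, between the loss with proxies and the loss without them. It is not evident that this ratio is bounded, since a population may be skewed, heavy-tailed, or made of many small factions arranged to delegate in the same direction.

### Contribution and Structure

Section 2 expresses both losses through a configuration of $n+2$ voters. In Section 3 we prove that on a line the price is at most 1 for every $n$. Thus under random participation, the comparison posed in [2] weakly favors proxies for *every* population with finite variance. For each fixed such population, the ratio also tends to 0. We then show that strategic participation destroys the guarantee. In Section 4 we determine the order of the price in every fixed dimension $d\ge2$, where it is unbounded. Table 1 collects the results.

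## 2 Preliminaries

We follow the model of [2]. The population is a probability distribution $f$ on Euclidean space $\mathbb R^d$, with mean $\mu$ and variance $\sigma^2=\mathbb E\|X-\mu\|^2\in(0,\infty)$. It need not have a density. The positions $S=(s_1,\dots,s_n)$ of the *agents* are sampled i.i.d. from $f$. Except in Section 3.2, all agents vote.

**Proxies and weights.** Let $J_S(x)$ be the position in $S$ nearest to $x$, with ties resolved in favor of the lexicographically smaller position. The outcomes in the Basic and Proxy scenarios are
$$\mathbf{mn}^B(S)=\frac1n\sum_i s_i,\qquad \mathbf{mn}^P(S)=\int J_S(x)\,df(x).$$

**Evaluation.** The loss in scenario $Q\in\{B,P\}$ is $\mathcal L^Q(n)=\mathbb E\|\mathbf{mn}^Q(S)-\mu\|^2$. In particular, $\mathcal L^B(n)=\sigma^2/n$. The price of proxy voting is
$$R_d(n)=\sup_f\ \mathcal L^P(n)/\mathcal L^B(n).$$
The scenarios coincide for $n=1$, so we assume $n\ge2$. We write $x_+=\max(x,0)$.

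**Two extra voters.** Let $m=n+2$. Given points $x_1,\dots,x_m$, let $r_i^j$ be the vector from $x_i$ to its proxy when all points except $i$ and $j$ are agents. Define the symmetric functions
$$\Phi=\sum_{i\ne j}\langle r_i^j,r_j^i\rangle,\qquad V=\frac1n\sum_{i<j}\|x_i-x_j\|^2 .$$

**Lemma 1.** *If $x_1,\dots,x_m$ are i.i.d. from $f$, then $\mathbb E\Phi=m(m-1)\mathcal L^P(n)$ and $\mathbb EV=m(m-1)\mathcal L^B(n)$.*

*Proof.* Let $X,Y$ be two further independent voters. Given $S$, the displacements $J_S(X)-X$ and $J_S(Y)-Y$ are independent, and each has mean $\mathbf{mn}^P(S)-\mu$. Hence every term of $\Phi$ has expectation $\mathcal L^P(n)$. The second identity follows from $\mathbb E\|X-Y\|^2=2\sigma^2$. ∎

## 3 Mean Voting on a Line

### 3.1 Random participation

**Theorem 2.** *For every distribution on $\mathbb R$ with finite variance and every $n$, $\mathcal L^P(n)\le\mathcal L^B(n)$.*

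Equality holds for $n=2$ when $f$ is uniform on two points. For any $n\ge2$, two atoms of masses $1/n$ and $1-1/n$ give a ratio of at least $(1-1/n)^{n-1}\ge1/e$, just from the samples that miss the small atom.

We prove the theorem by bounding $\Phi-V$ pointwise by terms with nonpositive expectation. We first describe $\Phi$ through the gaps between neighbors, then treat $n\le4$ directly, and finally give the general argument.

**Gaps.** Sort the points so that $x_1\le\dots\le x_m$. Let $g_k=x_{k+1}-x_k$ and $h_k=g_{m-k}$, with $g_0=g_m=\infty$. Expanding the squares gives
$$V=\sum_{k,l=1}^{m-1}B_{kl}\,g_kg_l,\qquad B_{kl}=B_{lk}=\frac{k(m-l)}n\quad(k\le l).\tag{1}$$

To remove ties, replace $g_k$ by $g_k+\delta3^k$. For all small $\delta>0$ the gaps are positive, the comparisons below are strict and independent of $\delta$, and every previously tied voter goes left. We prove the pointwise inequalities without ties and then let $\delta\to0$.

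Gap $k$ is *descending* if $g_{k-1}>g_k>g_{k+1}$ and *ascending* if $g_{k-1}<g_k<g_{k+1}$. Otherwise it is a *peak* (longer than both neighbors) or a *dip* (shorter than both). Let $\varepsilon_k$ be $1$ for a descending gap, $-1$ for an ascending gap, and $0$ otherwise. Put
$$u_k=(\varepsilon_k)_+\,g_k,\qquad \rho=\sum_k\varepsilon_kg_k,\qquad a_k=r_k^{k+1}r_{k+1}^k .$$
Then $a_1=(g_1+g_2)g_2$ and $a_{m-1}=(h_1+h_2)h_2$. Taking absolute values of the two displacements gives
$$a_k\le\min(g_{k-1},\,g_k+g_{k+1})\cdot\min(g_{k+1},\,g_{k-1}+g_k).\tag{2}$$
For a descending gap, $a_k=(g_k+g_{k+1})g_{k+1}$ if $g_{k-1}>g_k+g_{k+1}$, and $a_k<0$ otherwise.

**Lemma 3.** *We have $\Phi=\rho^2+\sum_k\lambda_k$, where $\lambda_k=0$ at a peak, $\lambda_k=2a_k$ at a dip, and at a descending gap*
$$\lambda_k=2a_k-2g_kg_{k+1}-g_k^2\ \le\ -g_k^2+2g_{k+1}^2\mathbf 1\{g_{k-1}>g_k+g_{k+1}\}.\tag{3}$$
*The mirror image of (3) holds at an ascending gap.*

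*Proof.* Let $r_i$ be the displacement of $x_i$ to its nearest neighbor. Since $r_i^j=r_i$ for $|i-j|\ge2$,
$$\Phi=\Big(\sum_ir_i\Big)^2-\sum_ir_i^2+2\sum_k(a_k-r_kr_{k+1}).$$
The displacements $r_i$ cross a descending gap once rightwards, an ascending gap once leftwards, a dip once in each direction, and a peak not at all. Thus $\sum_i r_i=\rho$. Assign each term $-r_i^2$ to the gap crossed. The product $r_kr_{k+1}$ equals $a_k$ at a peak, $-g_k^2$ at a dip, and $g_kg_{k+1}$ at a descending gap. This gives the stated values. ∎

**Two agents.** For $m=4$ we claim that $\Phi\le2a_1+2a_3+g_1g_3$. Up to reflection, Lemma 3 gives three cases.

- If gap 2 is a peak, then $\Phi=2a_1+2a_3$.
- If it is a dip, then $\Phi\le(g_1-g_3)^2-g_1^2-g_3^2+4g_2^2+2g_1g_3=4g_2^2$.
- If it is descending, then $\Phi\le2a_1+2a_3+2g_3^2\mathbf 1\{g_1>g_2+g_3\}$, and the last term is at most $g_1g_3$.

By (1), the claim gives $\Phi-V\le2g_2^2-\frac32(g_1^2+g_3^2)$. Writing $p=\Pr(X\le s)$ and $q=\Pr(X>t)$, we have
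$$\mathbb Eg_k^2=2\binom4k\iint_{s<t}p^kq^{4-k}\,ds\,dt .$$
Since $12p^2q^2\le6(pq^3+p^3q)$, it follows that $\mathbb E\Phi\le\mathbb EV$.

**Three or four agents.** Here $\Phi\le V$ pointwise. In Lemma 3, the $\lambda_k$ cancel the squares and adjacent products in $\rho^2$, so
$$\Phi/2\le\sum_{l\ge k+2}\varepsilon_k\varepsilon_l\,g_kg_l+\sum_k(a_k)_+ .$$
Note that $\varepsilon_1\ge0\ge\varepsilon_{m-1}$. Put $c=u_1u_3+(a_2)_+$. If at most one of its two summands is positive, then $c\le g_1\min(g_3,g_1+g_2)$. Otherwise we are in the *steep case*, where $g_1>g_2+g_3>2g_3$ and $c=g_1g_3+(g_2+g_3)g_3$.

For $m=5$, by (1) and reflection it suffices to show
$$c\le\tfrac23(g_1^2+g_1g_3+g_2g_3).$$
In the steep case, $c\le2g_1g_3\le\frac23g_1(g_1+g_3)$. Otherwise, $c\le\frac12\big(g_1^2+g_3(g_1+g_2)\big)$.

For $m=6$, the term $g_2g_4$ of $V/2$ covers $(a_3)_+$. By (1) and reflection it remains to show
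$$c+u_1u_4+u_2u_4\le\tfrac58g_1^2+\tfrac9{16}g_3^2+\tfrac34g_1g_3+\tfrac12g_1g_4+\tfrac32g_2g_3 .$$
Since $u_4\le\min(g_3,g_4)$, we have $u_1u_4\le\frac12g_1(g_3+g_4)$ and $u_2u_4\le g_2g_3$. So it suffices that
$$c\le\tfrac58g_1^2+\tfrac9{16}g_3^2+\tfrac14g_1g_3+\tfrac12g_2g_3 .$$
In the steep case this follows from $c\le\frac32g_1g_3+\frac12(g_2+g_3)g_3$ and $g_1>2g_3$. Otherwise, $c\le g_1g_3\le\frac12(g_1^2+g_3^2)$.

**Five or more agents.** From now on $n\ge5$. Call gaps $3,\dots,m-3$ the *middle* gaps, and let $W$ be their total length. The configuration is *sloped* if $g_3>g_4>\dots>g_{m-3}$. Let $\kappa$ be $1$ if gap 2 is descending, $2$ if it is a peak, and $0$ otherwise. Define
$$\eta=u_{m-2},\qquad P=g_3+\sum_{k=4}^{m-2}u_k,\qquad \omega=\begin{cases}\eta(2W+\eta)&\text{if sloped,}\\2\eta^2&\text{otherwise,}\end{cases}$$
$$K=2a_1+2(g_1+u_2)P+\kappa g_2(g_3+g_4).$$
A prime denotes the same quantity for the reflected configuration. For instance, $\eta'=g_2$ if gap 2 is ascending, and $\eta'=0$ otherwise. Always $\eta\le h_3$ and $\eta'\le g_3$.

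If the configuration is not sloped, let $k^*$ be the last index in $\{4,\dots,m-3\}$ with $g_{k^*}>g_{k^*-1}$. This gap is not descending, and
$$g_{k^*}\ge h_3\ge\eta.\tag{4}$$

**Lemma 4.** $\Phi\le K+K'+W^2+\omega+\omega'$.

*Proof.* By reflection, assume $\rho\ge0$. Let $G=u_1+u_2$ and $D=\sum_{k\ge3}u_k\le P$. Then
$$\Phi\le G^2+2GD+D^2+\sum_k\lambda_k .$$

*Step 1: runs.* Set gap 1 aside if it is descending. Each maximal run of the remaining descending gaps is followed by a dip. Pair consecutive gaps of the run, starting from its longest. For a pair, (3) gives
$$\lambda_k+\lambda_{k+1}\le-g_k^2+g_{k+1}^2+2g_{k+2}^2\mathbf 1\{g_k>g_{k+1}+g_{k+2}\}.$$
Since $g_{k+1}^2+2g_{k+2}^2\le(g_{k+1}+g_{k+2})^2$, we obtain
$$\lambda_k+\lambda_{k+1}\le-g_k^2+g_k\min(g_k,\,g_{k+1}+g_{k+2})\le0.\tag{5}$$
An unpaired last gap has $\lambda_k\le g_{k+1}^2$, which we charge to the dip $k+1$. Treat ascending runs in the mirror way, setting nothing aside. Including its own $\lambda_k$, each dip now carries a charge $C_k\le2a_k+2g_k^2$.

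*Step 2: the left end.* There are three cases.

- Gap 2 is a peak or ascending. Then $G=0$ and gap 1 is a dip. It receives an additional charge $g_1^2$ only if gap 2 is ascending, and then $g_1<g_3\le P$. So $C_1\le2a_1+2g_1P$.
- Gap 2 is a dip. Then $G=g_1$, $D=P-g_3$, $\lambda_1=2g_2^2-g_1^2$ and $C_2\le2g_1g_3+g_2^2$. Hence
$$G^2+2GD+\lambda_1+C_2\le3g_2^2+2g_1P\le2a_1+2g_1P.$$
- Gap 2 is descending. Then
$$G^2+2GD+\lambda_1\le2a_1+2(g_1+u_2)P+g_2^2.$$
If gap 3 is descending, (5) gives $g_2^2+\lambda_2+\lambda_3\le g_2(g_3+g_4)$, which is the last term of $K$. Otherwise gap 3 is a dip, and we charge it $g_2^2+\lambda_2\le2g_3^2$ in place of $\lambda_2$. Then $C_3\le2a_3+3g_3^2$.

Thus $K$ covers the left end. If gap 3 is a dip, then $\kappa\ge1$ and the last term of $K$ is still unused.

*Step 3: $D^2$ and the dips $3\le k\le m-4$.* A sloped configuration has no such dips, and $D^2\le(W+\eta)^2=W^2+\omega$.

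Otherwise, mark all descending middle gaps, and mark a segment of length $\eta$ in gap $k^*$. The marked length is $D$. So $W^2-D^2$ is the area of the set $U$ of points in $[x_3,x_{m-2}]^2$ with at least one unmarked coordinate.

For a dip $k$, let $I_k$ be the union of gaps $k$ and $k+1$, neither of which is descending. Let $b=g_k+g_{k+1}$ and $\ell=\min(g_{k-1},b)$. By (2) and $3g_k\le\ell+b$,
$$C_k\le2\ell g_{k+1}+3g_k^2\le b^2+\ell b .$$
The intervals $I_k$ do not overlap. The marked length $e$ in $I_k$ is therefore $\eta$ for at most one $k$, and $0$ for the others.

If $k\ge4$, assign to the dip the square $I_k\times I_k$ and the two rectangles formed by $I_k$ and gap $k-1$. They meet $U$ in area at least
$$b^2-e^2+2\ell(b-e)\ge b^2+\ell b-2e^2,$$
where we used $\ell(2e-b)\le e^2$, valid since $\ell\le b$. If $k=3$, assign only the square, which meets $U$ in area $b^2-e^2$. The unused term of $K$ covers $\ell b\le g_2(g_3+g_4)$.

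Regions assigned to different dips do not overlap, since the larger coordinate of each of their points lies in the corresponding $I_k$. Hence $W^2+2\eta^2$ covers $D^2$ and what remains of these charges.

*Step 4: the dips $k\ge m-3$.* At most one of gaps $m-2$ and $m-1$ is a dip. In the first case its charge is at most $2h_1h_3+2h_2^2$. In the second it is at most $2a_{m-1}+h_1^2\mathbf 1\{h_1<h_3\}$. Both are at most $2a_{m-1}+2h_1P'$, since $P'\ge h_3$.

Suppose gap $m-3$ is a dip. If gap $m-2$ is a peak, then $C_{m-3}\le2h_2(h_3+h_4)$, the last term of $K'$. Otherwise gap $m-2$ is ascending, there is no later dip, and
$$C_{m-3}\le2h_2(h_2+h_3)+2h_3^2\le2a_{m-1}+2h_1P'.$$
So $K'$ covers all remaining charges. ∎

We next compare this bound with $V$. Let $\nu=m/n\le7/5$, and define
$$y=\sum_{k=3}^{m-3}\Big(1-\frac km\Big)g_k,\qquad z=\sum_{k=3}^{m-3}\frac km\,g_k,$$
$$t=\max\Big\{0,\ \ P-\nu y-\frac{2\eta}n,\ \ 2P-3\nu y-\frac{6\eta}n+\frac{g_3+g_4}2\Big\}.$$
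Thus $y+z=W$, and reflection exchanges $y$ and $z$. The key feature of $t$ is that it depends only on $x_3,\dots,x_m$. This remains true after the tie-breaking limit.

**Lemma 5.** $\Phi\le V+\big(2tg_1-g_1^2-\tfrac23t^2\big)+\big(2t'h_1-h_1^2-\tfrac23t'^2\big)$.

*Proof.* Let $V_0$ be the part of (1) involving only middle gaps, and put
$$A=g_1^2+2a_1+2(g_1+2g_2)\nu y+\tfrac4n(g_1+2u_2)\eta .$$
At most one of $u_2,\eta'$ is nonzero, so $u_2\eta+u_2'\eta'\le g_2h_2$. Comparing coefficients in (1) then gives $V\ge A+A'+V_0$. Moreover,
$$K-A\le2tg_1-g_1^2-4\nu y\eta'.$$
Indeed, if gap 2 is descending, then $K-A+g_1^2$ equals $2(g_1-g_2)$ times the second entry of the maximum defining $t$, plus $2g_2$ times the third. If gap 2 is a peak, use $\nu y\ge\frac35(g_3+g_4)$. In the other cases $\kappa=u_2=0$ and $\eta'\le g_2$.

By Lemma 4 it now suffices to prove
$$\tfrac23(t^2+t'^2)+W^2+\omega+\omega'\le V_0+4\nu(z\eta+y\eta').\tag{6}$$
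Move $x_1,x_2$ to $x_3$ and $x_{m-1},x_m$ to $x_{m-2}$. The resulting points have mean $x_3+y$, and $V_0$ is $\nu$ times their sum of squared deviations. Since $2y^2+2z^2=W^2+(y-z)^2$,
$$V_0\ge\nu\big[W^2+(y-z)^2+y^2+z^2+(y-g_3)_+^2+(z-h_3)_+^2\big].\tag{7}$$
For $m=7$ the last two terms come from the same point, but at most one of them is nonzero.

*Case 1: neither the configuration nor its reflection is sloped.* Let $\zeta=(P-y)_+$ and $w=(z-h_3)_+$. By (4), $P\le W-h_3+\eta$, so $\zeta\le\min(z,w+\eta)$. Hence
$$2\zeta^2\le z^2+w^2+2z\eta .$$
Since $g_3+g_4\le my/(m-4)$, we have $3\nu y-\frac12(g_3+g_4)\ge\frac52y$. Thus $t\le\max(\zeta,\,2\zeta-y/2)$, which implies
$$\tfrac23t^2\le2\zeta^2+(z-y)_+^2 .$$
For $y\ge\zeta$ this holds because $t\le\frac32\zeta$. For $y<\zeta$ it follows from $\zeta\le z$ and
$$2\zeta^2+(\zeta-y)^2-\tfrac23(2\zeta-y/2)^2=\tfrac13(\zeta-y)^2+\tfrac12y^2\ge0.$$
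Finally, $z\ge(1-3/m)\eta$ gives $(2\nu-1)z\ge\frac{(n+4)(n-1)}{n(n+2)}\eta\ge\eta$, so $2z\eta+\omega\le4\nu z\eta$. Together these bounds give
$$\tfrac23t^2+\omega\le(z-y)_+^2+z^2+w^2+4\nu z\eta .$$
Adding the mirror inequality and using (7) proves (6).

*Case 2: the configuration is sloped, after reflecting if necessary.* Pairing gaps $k$ and $m-k$ shows that $y\ge z$. Every middle gap has length at least $\eta$, so
$$W\ge2z\ge(n-3)\eta .\tag{8}$$
Since $P\le W+\eta$, (8) bounds the second entry of $t$ by $\nu z$, and the third by $\nu z-(2\nu y-W)+\frac12(g_3+g_4)$. Now
$$2\nu y-W=\sum_{k=3}^{m-3}\frac{n+4-2k}{n}\,g_k .$$
The first $j$ coefficients sum to $j(n-1-j)/n$. This is at least $\frac12$ for $j=1$, and at least $1-\frac1n$ for $2\le j\le n-3$. Summation by parts yields $2\nu y-W\ge\frac12(g_3+g_4)-g_4/n$.

Therefore $t\le\nu z+W/(2n)$. Using $\nu\le7/5$ and $z\le W/2$,
$$\tfrac23t^2\le\nu z^2+\frac{W^2}{2n}.\tag{9}$$
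By (8), $8z\eta/n\ge\frac85\eta^2$ and $W^2/n\ge\frac45\eta^2$. With $2\eta(y-z)\le\eta^2+(y-z)^2$, this gives
$$\omega-4\nu z\eta=\eta^2+2\eta(y-z)-\frac{8z\eta}n\le(y-z)^2+\frac{W^2}{2n}.\tag{10}$$

For the reflected quantities, we have $P'=h_3+\eta'$, $\omega'=2\eta'^2$, $h_4\ge h_3$ and $\nu z\ge\frac35(h_3+h_4)$. Substitution gives $t'\le2(1-3/n)\eta'$. Also $y\ge(1-3/m)\eta'$, so $\nu y\ge(1-1/n)\eta'$ and $\nu y^2\ge(1-4/n)\eta'^2$. Hence
$$\tfrac23t'^2+\omega'\le\Big(\frac{14}3-\frac8n\Big)\eta'^2\le\nu y^2+4\nu y\eta'.\tag{11}$$
Adding (9)–(11) and using (7) proves (6). ∎

*Proof of Theorem 2.* By Lemma 1 we need $\mathbb E\Phi\le\mathbb EV$, which we have shown for $n\le4$. Let $n\ge5$.

We use a classical inequality, the two-observation case of Plackett's bound [8]: for i.i.d. $X,Y$ with finite variance,
$$(\mathbb E|X-Y|)^2\le\tfrac23\,\mathbb E(X-Y)^2 .$$
It follows by Cauchy–Schwarz from $\mathbb E|X-Y|=\int_0^1(q(s)-\mathbb EX)(4s-2)\,ds$, where $q$ is the quantile function of $X$.

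Generate $x_1,\dots,x_m$ by applying the quantile function of $f$ to $m$ sorted uniform variables. Condition on the largest $n$ of those variables. This fixes $t$, while $g_1$ is the distance between two i.i.d. points. If $\gamma$ is the conditional mean of $g_1$, the first bracket in Lemma 5 has conditional expectation at most
$$2t\gamma-\tfrac32\gamma^2-\tfrac23t^2=-\tfrac16(3\gamma-2t)^2\le0 .$$
For the second bracket, condition on the smallest $n$ variables instead. ∎

Although $R_1(n)\ge1/e$, no single population keeps the ratio bounded away from zero.

**Corollary 6.** *For every fixed distribution on $\mathbb R$ with finite positive variance, $\mathcal L^P(n)/\mathcal L^B(n)\to0$.*

*Proof.* Each $|r_i^j|$ is at most the sum of the finite gaps among $g_{i-2},\dots,g_{i+1}$. So $\Phi\le16(x_m-x_1)^2\le64\max_i(x_i-\mu)^2$. The expected maximum of $m$ i.i.d. nonnegative integrable variables is $o(m)$, whereas $\mathbb EV\ge m\sigma^2$. ∎

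### 3.2 Strategic participation

In the participation game of [2], each agent wants the outcome to be near her position, and abstains when indifferent. Voters delegate to the nearest active agent. We take the active set to be nonempty. Without proxies, every equilibrium yields the mean of the full sample [2], so the loss tends to zero. With proxies, the error can persist.

**Proposition 7.** *Let $f$ be uniform on $\{0,\frac14,1\}$. If the sample contains all three positions, then the proxy game has a pure equilibrium, and every pure equilibrium has error $\frac1{12}$.*

*Proof.* A single active position is itself the outcome. The sets of active positions $\{0,\frac14\}$, $\{0,1\}$, $\{\frac14,1\}$ and $\{0,\frac14,1\}$ give outcomes $\frac16$, $\frac13$, $\frac12$ and $\frac5{12}$, respectively.

An agent at an unrepresented extreme therefore always gains by joining, and an agent who shares her position with another active agent quits. Once both extremes are represented, an agent at $\frac14$ prefers $\frac13$ to $\frac5{12}$ and abstains. So the equilibria are exactly the sets with one agent at each extreme and no others. Their outcome is $\frac13$, while $\mu=\frac5{12}$. ∎

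## 4 Mean Voting on Several Issues

We return to full participation. On a line, the distances between neighbors sum to the range of the sample. In higher dimension there is room for many displacements in parallel, and in the plane every length scale can contribute equally.

**Theorem 8.** *As $n\to\infty$, $R_2(n)=\Theta(\log n)$, and $R_d(n)=\Theta(n^{1-2/d})$ for each fixed $d\ge3$.*

*Proof of the upper bound.* Let $\tau_i$ be the distance from $x_i$ to the second nearest of the other points. Then $\|r_i^j\|\le\tau_i$, so $\Phi\le(\sum_i\tau_i)^2$. No three of the open balls $B(x_i,\tau_i/2)$ share a point: otherwise the center with the largest $\tau_i$ would have two other points at distance less than $\tau_i$.

Order the points so that $b_i=\|x_i-\mu\|$ is nonincreasing. Let group $j\ge0$ consist of the indices $4^j\le i<4^{j+1}$. If the last group has fewer than three members, merge it into the previous one. Group $j$ then has between $3$ and $5\cdot4^j$ members.

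Its points lie within distance $b_{4^j}$ of $\mu$. So they have $\tau_i\le2b_{4^j}$, and their balls lie within distance $2b_{4^j}$ of $\mu$. Comparing volumes and then applying Hölder's inequality gives
$$\sum_{i\in\text{group }j}\tau_i^d\le2(4b_{4^j})^d,\qquad \sum_{i\in\text{group }j}\tau_i\le40\cdot4^{j(1-1/d)}b_{4^j}.$$
Monotonicity gives $\sum_j4^jb_{4^j}^2\le\frac43\sum_ib_i^2$. By Cauchy–Schwarz, for an absolute constant $C$,
$$\Phi\le C\sum_{j\ge0:\,4^j\le m}4^{j(1-2/d)}\cdot\sum_i\|x_i-\mu\|^2 .$$
The last sum has expectation $m\sigma^2\le\mathbb EV$, and the first has the claimed order. Lemma 1 completes the proof. ∎

*Proof of the lower bound.* We place many small factions just to the left of larger ones. The population depends on $n$.

Fix $M=M(d)\ge1$ so large that
$$\tfrac1{10}\big(\tfrac14-e^{-M}\big)-10\sqrt d\,(M+1)e^{-M}\ge\tfrac1{50}.\tag{12}$$
For large $n$, let $L$ be the largest integer with $(M+1)\sum_{j=1}^L2^{jd}\le n/2$, so $2^{Ld}=\Theta(n)$. At each level $j=1,\dots,L$, put a *heavy* atom of mass $M/n$ at every point
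$$v\in4^{-j}\{2^j,\dots,2^{j+1}-1\}^d .$$
Give it a *light* partner of mass $1/n$ at $v-\frac1{10}4^{-j}e_1$, where $e_1$ is the first unit vector. Put the remaining mass, which is at least $\frac12$, at the origin. With $T=\sum_{j=1}^L2^{j(d-2)}$,
$$\sigma^2\le\mathbb E\|X\|^2\le4d(M+1)T/n .$$
Levels $j$ and $j+1$ are separated in the first coordinate by $0.15\cdot4^{-j}$. Hence partners are each other's unique nearest atoms.

Fix a heavy atom $v$ at level $j$. If $v$ is sampled, its voters do not move, and its partner's voters either stay or move by $\frac1{10}4^{-j}e_1$. This move occurs with probability at least $(1-1/n)^n-e^{-M}\ge\frac14-e^{-M}$.

Let $\Delta$ be the distance from $v$ to the sample. If $v$ is not sampled, then $\Delta\ge\frac1{10}4^{-j}$, so the voters at both atoms move by at most $2\Delta$. For each integer $1\le r\le2^j$, at least $r$ heavy atoms lie within distance $(r-1)4^{-j}$ of $v$. Thus $\Pr(\Delta>(r-1)4^{-j})\le e^{-Mr}$. Also, $\Delta\le2\sqrt d\,2^{-j}$ if the origin is sampled, and $\Delta\le\sqrt d$ always. For large $n$, uniformly in $j\le L$, we get
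$$\mathbb E\Delta\le4^{-j}\sum_{r\ge1}e^{-Mr}+2\sqrt d\,2^{-j}e^{-M2^j}+\sqrt d\,2^{-n}\le5\sqrt d\,e^{-M}4^{-j}.$$

By (12), the pair contributes at least $4^{-j}/(50n)$ to the expected first coordinate of $\mathbf{mn}^P(S)-\mu$. Voters at the origin contribute a nonnegative amount. Summing over pairs shows that the bias is at least $T/(50n)$, and therefore
$$\frac{\mathcal L^P(n)}{\mathcal L^B(n)}\ge\frac n{\sigma^2}\Big(\frac T{50n}\Big)^2\ge\frac T{10^4\,d\,(M+1)} .$$
Finally, $T=\Theta(\log n)$ for $d=2$, and $T=\Theta(n^{1-2/d})$ for $d\ge3$. ∎

## 5 Discussion and Related Work

| Positions | Participation | Worst-case effect of proxies on the Mean |
|---|---|---|
| Line | All agents | $1/e\le R_1(n)\le1$ for all $n$, and $R_1(2)=1$ |
| Plane | All agents | $R_2(n)=\Theta(\log n)$ |
| $\mathbb R^d$, fixed $d\ge3$ | All agents | $R_d(n)=\Theta(n^{1-2/d})$ |
| Line | Strategic | The error need not tend to zero |

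*Table 1: Results for populations with finite variance.*

The closest work is [2], whose model we use. Theorem 2 removes the assumptions on shape and sample size from its comparison of expected losses for the Mean. Meir, Sandomirskiy and Tennenholtz [7] study random committees in the worst case, for binary issues decided by Majority and evaluated by social cost. They find that weighting by followers helps with few independent issues and can hurt with many. For the Mean, Theorems 2 and 8 place the boundary of a universal guarantee between one issue and two.

The proxy-weighted mean is also a nearest-neighbor integration rule, applied to the identity function. Weighting random integration points by their spacings goes back at least to Yakowitz, Krimmel and Szidarovszky [12]. Leluc et al. [6] and Vandewièle et al. [9] obtain faster rates than plain Monte Carlo for related estimators, under regularity assumptions on the sampling measure and the integrand.

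Viel, Truquet and Yamane [11] bound the mean squared conditional bias of nearest-neighbor matching, which in our setting is $\mathcal L^P(n)$. They obtain $O(n^{-2/d})$ for densities bounded above and below on a regular compact support, and faster rates with more smoothness. Viel [10] treats unbounded supports under conditions on the masses of small balls and on integrability.

Thus the exponent in our upper bound for $d\ge3$ is familiar, but the constants in these results depend on the population beyond its variance. To our knowledge, the comparison with constant 1 on the line and the matching bounds relative to the variance alone are new.

Several of our tools are standard. Lemma 1 is a symmetrization in the style of Hoeffding [5], and the last step of Theorem 2 uses Plackett's inequality [8], also associated with Glasser [3]. The upper bound in Theorem 8 combines a packing argument for nearest neighbors (see [1]) with a decomposition by distance from the center, as in quantization theory (see [4]).

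Two questions seem natural. The first is the exact value of $R_1(n)$ for $n\ge3$, which we have only placed between $1/e$ and $1$. The second is whether another delegation rule can improve on equal weights for some populations in the plane without ever increasing the loss.
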